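# Incentivized Bandits with Self-Reinforcing Preferences: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the incentivized multi-armed bandit (MAB) model of Zhou, Liu, Dong and Deng (2021). Their main result states that two policies, At-Least-$n$ Explore-Then-Commit (AL$n$ETC) and UCB-List, have $O(\log T)$ expected regret and payment. We make two contributions. (i) We show that the result is false as stated: under its hypotheses, each policy can incur polynomial regret. (ii) We give a short proof of a corrected result, using one supermartingale and one counting inequality. AL$n$ETC achieves both logarithmic bounds, with no modification, when its tuning parameter is large enough. UCB-List achieves them under the original hypotheses once a rarely triggered, parameter-free restart is added. In both cases the originally stated payment bounds hold for all large $T$.

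## 1 Introduction

On a recommendation platform, well-reviewed items attract further customers, and the platform can influence their choices only through incentives. Zhou et al. (2021) proposed a natural strategy for this setting. The platform pays users to explore, then pays them to choose the apparent best item until it holds half of all rewards, and then stops paying. The analysis of this strategy raises three questions:

- (a) Does exploration identify the best arm with probability $1-O(1/T)$?
- (b) How much does it cost to make that arm dominant?
- (c) How much reward do the other arms collect after the payments stop?

The original treatment of (c) embeds the process in continuous time, proves concentration of its explosion times from all starting points simultaneously, and imports an asymptotic formula from urn theory. Question (b) is computed separately for each policy.

**The original theorems cannot be proved at their stated strength, because they are false.** We prove corrected versions and show why each correction is needed. Specifically:

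- We answer (c) with a discrete-time supermartingale (Lemma 1), and (b) with a single inequality that serves both policies (Lemma 2). The only results we import are the inequalities of Hoeffding and Ville.
- We obtain $O(\log T)$ regret and payment for any number of arms, any initial biases, and the whole original class of feedback functions (Theorems 3 and 4).
- We give three two-armed counterexamples (Section 5). The stated threshold for the parameter of AL$n$ETC is too small. Dominance alone does not secure the best arm with sufficient probability. Finally, the stated regret constants omit a term of order $\log T$.

## 2 Related Work

Shah et al. (2018) studied bandits with self-reinforcing user arrivals. Payments for exploration were studied by Frazier et al. (2014) and Wang and Huang (2018). The closest work is Zhou et al. (2021), to whom the model, the notion of dominance and both policies are due. Zhou et al. (2022) extended the model to delayed feedback, which we do not consider. We know of no earlier correction or simplified proof. Our analysis of exploration follows the usual arguments for UCB (Auer et al., 2002) and successive elimination (Even-Dar et al., 2006).

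Without payments, the rewards form a nonlinear Pólya urn. Such urns are usually analyzed through Rubin's exponential embedding (Davis, 1990). Oliveira and Spencer (2005) and Oliveira (2009) used it to bound the probability that a trailing color recovers. Jiang et al. (2016) and Gottfried and Grosskinsky (2023) treated colors of unequal fitness.

Our supermartingale is a discrete-time counterpart of the Laplace transform of Oliveira and Spencer, who also pair the factors of the two colors level by level. It is likewise a multiplicative form of the reciprocal-weight martingale used by Limic and Tarrès (2007) and Launay (2012). What we add is an explicit choice of parameter, for unequal fitness, that makes every paired factor at least one. This removes the need for asymptotic analysis.

## 3 System Model and Problem Statement

There are $m\ge2$ Bernoulli arms with unknown means $\mu_1>\mu_2\ge\dots\ge\mu_m>0$. Put $\Delta_a=\mu_1-\mu_a$ and $\Delta=\Delta_2$. After $t$ rounds, arm $a$ has $T_a(t)$ pulls, total reward $S_a(t)$ and sample mean $\hat\mu_a=S_a/T_a$. We write $W=\sum_{a>1}S_a$, and omit $t$ when we mean current values.

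**1) Preferences.** In an unpaid round, arm $a$ is pulled with probability
$$\lambda_a=\frac{F(S_a+\theta_a)}{\sum_i F(S_i+\theta_i)}.$$
The biases $\theta_a$ are positive. Throughout, $F$ is positive and nondecreasing, and $F(x)=\Theta(x^\alpha)$ for some $\alpha>1$.

**2) Incentives.** In a paid round, the agent spends $b$ and names a *target* $a$. Arm $i$ is then pulled with probability
$$\frac{\lambda_i+G(b,t)\mathbf 1\{i=a\}}{1+G(b,t)}.$$
We assume $G(b,t)\ge G$ for a constant $G\ge1$, which covers the original hypothesis $G(b,t)>1$. The target is therefore pulled with probability at least $p=G/(G+1)$. Define
$$\delta=p\mu_1-(1-p)\mu_2>0,\qquad \kappa=\frac{\mu_1+\mu_2}{\delta}.$$
Since $\mu_2<\mu_1$,
$$\kappa<\frac{2(G+1)}{G-1}\qquad\text{when }G>1.\tag{1}$$

**3) Regret and payment.** The total payment up to the horizon $T$ is $B_T$, and the expected regret is
$$\mathbb E R_T=\sum_{a>1}\Delta_a\,\mathbb E T_a(T)\le \mathbb E W(T)/\mu_m.\tag{2}$$
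Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

**4) The original claims.** Let $G>1$. Theorem 3 of Zhou et al. (2021) asserts that AL$n$ETC with parameter $q\ge2\mu_2/\Delta^2$ satisfies
$$\mathbb E R_T\le\frac{2(G-L)\Delta_m}{G-1}\sum_{a}\frac{q\ln T}{\mu_a}+o(\log T),\qquad 
\mathbb E B_T\le\frac{2b(G+1)}{G-1}\sum_{a>1}\frac{q\ln T}{\mu_a},\tag{3}$$
where $L=F(q\ln T+\theta_1)/\sum_iF(\mu_1T+\theta_i)\to0$. Their Theorem 4 asserts that UCB-List satisfies
$$\begin{aligned}
\mathbb E R_T&\le\sum_{a>1}\Big(\Delta_a+\frac{\Delta_m}{G-1}\Big)\Big(\frac{8\ln T}{\Delta_a^2}+4\Big),\\
\mathbb E B_T&\le b\,\frac{2G+1}{G-1}\Big[\frac{8\ln T}{\Delta^2}+\sum_{a>1}\Big(\frac{8\ln T}{\Delta_a^2}+4\Big)\Big].
\end{aligned}\tag{4}$$

## 4 Policy Designs and Performance Analysis

This section states the results and outlines their proofs. Complete proofs are in the supplementary material.

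### 4.1 The Basic Idea

**Definition 1 (Dominance).** Arm $a$ is *dominant* if $S_a\ge\sum_{i\ne a}S_i$.

Both policies have three phases. A paid *exploration phase* selects an arm $\hat a$. The *exploitation phase* targets $\hat a$ until it is dominant. The *self-sustaining phase* is unpaid. All phases are cut off at $T$, and $\tau\le T$ denotes the total length of the first two.

The key fact is that, once the best arm is dominant, the other arms are unlikely to grow beyond a constant multiple of its current reward.

**Lemma 1 (Lock-in).** *There are an integer $K\ge1$ and constants $c,C>0$ with the following property. Start the unpaid process from a state with $S_1\ge x\ge W$, where $x\ge1$ is an integer. Then*
$$\mathbb P(W\text{ ever exceeds }mKx)\le Ce^{-cx}.$$
*The constants $K$ and $c$ depend only on $F,\mu_1,\mu_2$.*

*Proof sketch.* Let $u_j=F(x)/F(j)$. A gambler multiplies her capital by $1-\Delta u_j/\mu_1$ when arm 1 passes reward level $j$, and by $1+\Delta u_j/\mu_2$ when a fixed rival does. Her capital is a supermartingale. Yet the two factors at each level multiply to at least one, so a rival that passes many levels makes her capital exponentially large.

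For $x=q\ln T$ the failure probability is $O(T^{-cq})$, and a failure can cost regret of order $T$. If $cq\ge1$, this is harmless. The following optional rule covers the remaining cases without knowledge of $c$.

> **Restart rule.** Let $x=S_{\hat a}(\tau)$. If the total reward of the arms other than $\hat a$ later reaches $x^2$, run the exploitation phase once more. Make no payments after that.

Call a paid round a *catch-up round* if it targets arm 1 and starts with $S_1\le W$. Let $H$ be the expected number of exploration rounds, other than catch-up rounds, in which the target is pulled.

**Lemma 2 (From exploration to regret).** *Suppose that, for constants $q,h>0$:*

- *(E1) exploration ends with $\hat a\ne1$ with probability $O(1/T)$;*
- *(E2) whenever $\hat a$ is selected, $S_{\hat a}\ge q\ln T$;*
- *(E3) $H\le h\ln T+O(1)$.*

*Then $\mathbb E\tau\le\kappa h\ln T+O(1)$, and:*

- *(a) with or without the restart rule, $\mathbb E B_T\le b\kappa h\ln T+O(1)$;*
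- *(b) without the rule, $\mathbb E R_T=O(\log T+T^{1-cq})$;*
- *(c) with the rule, $\mathbb E R_T=O(\log T)$, and the restart has probability $O(T^{-cq}+T^{-1})$.*

*Proof sketch.* Arm 1 earns at most $W(\tau)+1$ in the catch-up rounds up to $\tau$. Taking expectations bounds $\mathbb E\tau$. We then apply Lemma 1 at time $\tau$, and again after a restart.

### 4.2 The At-Least-$n$ Explore-Then-Commit Policy

> **Policy 1: AL$n$ETC**, with $n=q\ln T$.
>
> 1. **Exploration.** Target an arm of least total reward until every $S_a\ge n$. Select an arm $\hat a$ of greatest sample mean.
> 2. **Exploitation.** Target $\hat a$ until it is dominant.
> 3. **Self-sustaining.** Stop paying.

**Theorem 3 (AL$n$ETC).** *Let $q\ge(\mu_1+\mu_2)/\Delta^2$. If $q\ge1/c$, or if the restart rule is used, then $\mathbb E R_T=O(\log T)$. Otherwise $\mathbb E R_T=O(T^{1-cq})$. In all cases,*
$$\mathbb E B_T\le b\kappa\sum_{a>1}\frac{q\ln T}{\mu_a}+O(1).$$

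**Remark 1.** By (1), the payment bound in (3) follows for all large $T$. Also, on every instance, the unmodified policy has logarithmic regret and payment once $q$ is large enough.

*Proof sketch.* Every exploration round that targets arm 1 is a catch-up round, so only suboptimal arms contribute to $H$. Hoeffding's inequality gives (E1), and Lemma 2 applies.

### 4.3 The UCB-List Policy

> **Policy 2: UCB-List**, with radii $r_a=\sqrt{\ln T/(2T_a)}$.
>
> 1. **Exploration.** Target unpulled arms until none remains, and let $U$ contain all arms. Before each further round, repeatedly remove any $a\in U$ such that $\hat\mu_a+r_a\le\hat\mu_i-r_i$ for some $i\in U$. If one arm remains, select it as $\hat a$. Otherwise target a least-pulled arm of $U$.
> 2. **Exploitation.** Target $\hat a$ until it is dominant.
> 3. **Self-sustaining.** Stop paying.

**Theorem 4 (UCB-List).** *With the restart rule, $\mathbb E R_T=O(\log T)$. Without it, $\mathbb E R_T=O(\log T+T^{1-c/2})$. In both cases, for every fixed $\beta>2$,*
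$$\mathbb E B_T\le b\kappa\beta\Big(\frac1{\Delta^2}+\sum_{a>1}\frac1{\Delta_a^2}\Big)\ln T+O(1).$$

**Remark 2.** Taking $\beta=3$ and using (1) gives the payment bound in (4) for all large $T$.

*Proof sketch.* Arm $a$ is removed once it and arm 1 both have about $\beta\ln T/\Delta_a^2$ pulls. An arm can cause a removal only after earning $(\ln T)/2$. Hence Lemma 2 applies with $q=1/2$.

## 5 Counterexamples

All three examples have two arms, $\theta_1=\theta_2=1$, $F(x)=x^\alpha$ and constant $G(b,t)=G>1$. They satisfy every hypothesis of the original theorems.

### 5.1 The Original Threshold on $q$ Is Too Small

**Proposition 5.** *Let $\mu=(1/2,1/100)$, $\alpha=G=2$ and $q=1/12$, so that $q>2\mu_2/\Delta^2$. Then AL$n$ETC has expected regret and payment $\Omega(T^{1/3})$.*

*Proof.* Put $N=\lceil n\rceil$. Consider the path on which arm 1 fails once, arm 1 then succeeds $N+1$ times, and arm 2 then succeeds $N$ times.

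Whenever $S_1\ge S_2$, arm 1 is pulled with probability at least $1/6$, whatever the target. So each of the first $N+2$ steps has probability at least $1/12$. The last $N$ steps target arm 2, and each has probability at least $1/150$. The path therefore has probability $\Omega(1800^{-N})=\Omega(T^{-2/3})$, since $\ln1800<8$.

Exploration ends on this path with $\hat a=2$ and $S_1-S_2=1$. While this difference is positive, it rises with probability at least $1/12$ and falls with probability at most $1/100$. By the gambler's ruin bound, it never reaches zero with probability at least $0.88$. In that case every remaining round targets arm 2.

The expected number of rounds targeting arm 2 is thus $\Omega(T^{1/3})$. Each such round costs $b$ and pulls arm 2 with probability at least $2/3$. ∎

### 5.2 Dominance Alone Is Not Enough

The original proof bounds the regret of the last phase by a sum of failure probabilities. It does not charge for the order-$T$ regret that follows a lost monopoly. The next example shows that this omission matters.

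**Proposition 6.** *Let $\mu=(1,0.9)$ and $G=1.001$, and let $\alpha$ be a sufficiently large constant. Without the restart rule, UCB-List has expected regret $\Omega(T^{1/5})$. So does AL$n$ETC with $q=190=(\mu_1+\mu_2)/\Delta^2$.*

*Proof.* *Step 1: arm 1 is selected while it is behind.* Put $t_0=\lceil405\ln T\rceil$. Let $\mathbb Q$ be the law under which each round independently pulls arm 1 with probability $0.47$, with the reward distributions unchanged. Let $E$ be the event that:

- rounds 1 and 2 are a success and a failure of arm 2;
- $S_2(t)+1\ge1.01(S_1(t)+1)$ for $1\le t\le t_0$;
- $T_1(t_0)/t_0$ and $\hat\mu_2(t_0)$ lie within $t_0^{-1/3}$ of $0.47$ and $0.9$, respectively.

Under $\mathbb Q$, the walk $S_2-1.01S_1$ has drift $0.477-0.4747>0$, and the last condition has probability tending to one. Hence $\mathbb Q(E)$ is bounded away from zero.

On $E$ we have $T_2\ge S_2>S_1=T_1$ after each round up to $t_0$, so exploration targets arm 1 from round 2 on. Both policies finish exploring by $t_0$, because
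$$0.47\cdot405>190,\qquad \frac{0.47^{-1/2}+0.53^{-1/2}}{\sqrt{810}}<0.1.$$
Both select arm 1, which is not yet dominant. Thus rounds $2,\dots,t_0$ all target arm 1.

In these rounds the true probability of pulling arm 1 is at least $p$, and that of pulling arm 2 is at least $(1-p)(1-1.01^{-\alpha})$. Comparing probabilities path by path gives
$$\mathbb P(E)\ge\mathbb Q(E)\,e^{-(D+o(1))t_0}\,(1-1.01^{-\alpha})^{t_0},$$
where
$$D=0.47\ln\frac{0.47}{p}+0.53\ln\frac{0.53}{1-p}<0.00184.$$
Since $405D<0.746$, we get $\mathbb P(E)=\Omega(T^{-3/4})$ for large $\alpha$.

*Step 2: payments stop at a tie.* Condition on a path in $E$. The difference $S_2-S_1$ is at most $t_0$, and it has drift at most $-0.05$ during exploitation. Its expected time to reach zero is at most $20t_0$. So, with probability at least $1/2$, payments stop by round $41t_0$ with $S_1=S_2=x\le41t_0$.

*Step 3: arm 2 takes over.* We use the product estimate for total monopoly, as in Gottfried and Grosskinsky (2023, Theorem 3.7). From the tie, arm 1 is never pulled again with probability
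$$\prod_{j\ge0}\Big(1+\frac1{0.9}\Big(\frac{x+1}{x+1+j}\Big)^{\alpha}\Big)^{-1}\ge\exp\Big(-\frac1{0.9}\Big(1+\frac{x+1}{\alpha-1}\Big)\Big).$$
The $j$th factor is the probability that arm 2 earns its next reward before arm 1 is pulled. For large $\alpha$ the right side is $\Omega(T^{-1/20})$.

Altogether, arm 2 is pulled at least $T-41t_0$ times with probability $\Omega(T^{-4/5})$. ∎

### 5.3 The Regret Constant Must Depend on $F$

**Proposition 7.** *Fix any $\mu_1>\mu_2>0$ and $G>1$, and for AL$n$ETC any $q\ge(\mu_1+\mu_2)/\Delta^2$. For either policy, with or without the restart rule,*
$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\ln T}\longrightarrow\infty\qquad\text{as }\alpha\downarrow1.$$
*In particular, the regret bounds in (3) and (4) fail for $\alpha$ close to one.*

*Proof.* Put $\gamma=2(\kappa h+1)$, which does not depend on $\alpha$. By Lemma 2, (E1) and Markov's inequality, with probability at least $1/2-o(1)$ we have $\tau\le\gamma\ln T$, $\hat a=1$ and no restart.

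Outside a further event of probability $o(1)$, we then have $S_2(\tau)\ge\eta\ln T$ for some $\eta>0$ independent of $\alpha$. For AL$n$ETC, take $\eta=q$. For UCB-List, removing arm 2 requires $r_2\le1$, that is, $T_2\ge(\ln T)/2$. The law of large numbers then allows $\eta=\mu_2/4$.

If round $t$ is unpaid and $S_2\ge\eta\ln T$, then $\lambda_2\ge(\eta\ln T/(t+1))^\alpha$. Hence, for large $T$,
$$\mathbb E R_T\ge\frac\Delta3\sum_{\gamma\ln T<t\le T}\Big(\frac{\eta\ln T}{t+1}\Big)^\alpha=(1-o(1))\,\frac{\Delta\,\eta^\alpha\gamma^{1-\alpha}}{3(\alpha-1)}\,\ln T.\qquad∎$$

## 6 Conclusion

The three-phase strategy of Zhou et al. (2021) achieves logarithmic regret with logarithmic payment, once it is given enough exploration or one chance to restart. The proof needs neither a continuous-time embedding nor urn asymptotics. We have not determined the best regret constant, or the exact set of instances on which the unmodified UCB-List has logarithmic regret.

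---

# Supplementary Material

We use two standard facts.

**Fact 1 (Ville's inequality).** A nonnegative supermartingale with initial value $M_0$ ever reaches $z>0$ with probability at most $M_0/z$.

Draw each arm's sequence of rewards in advance, and let $\bar X_{a,k}$ be the mean of its first $k$ entries.

**Fact 2 (Hoeffding's inequality).** For $\varepsilon>0$, we have $\mathbb P(|\bar X_{a,k}-\mu_a|\ge\varepsilon)\le2e^{-2k\varepsilon^2}$.

Let $Z_\varepsilon$ be the largest $k$ at which some arm has $|\bar X_{a,k}-\mu_a|\ge\varepsilon$, or $0$ if there is none. For fixed $\varepsilon$, summing Fact 2 over arms and over $k\ge N$ gives
$$\mathbb P(Z_\varepsilon\ge N)=O(e^{-2N\varepsilon^2}),\qquad \mathbb E Z_\varepsilon=O(1).\tag{5}$$

## A Proof of Lemma 1

Fix $a>1$. Put $d=\lceil\theta_a\rceil$, and $u_j=F(x)/F(j)\in(0,1]$ for $j\ge x$. Start counters $X$ at $x$ and $Y$ at $x+d$. Increase $X$ with each reward of arm 1, and $Y$ with each reward of arm $a$. Then $X\le S_1+\theta_1$ and $Y\ge S_a+\theta_a$ at all times, so
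$$\lambda_1u_X\ \ge\ \frac{F(x)}{\sum_iF(S_i+\theta_i)}\ \ge\ \lambda_au_Y.$$
Consider the positive process
$$M=\prod_{x\le j<X}\Big(1-\frac{\Delta u_j}{\mu_1}\Big)\prod_{x\le j<Y}\Big(1+\frac{\Delta u_j}{\mu_2}\Big).$$
Its expected relative change in one round is
$$-\Delta\lambda_1u_X+\frac{\mu_a}{\mu_2}\,\Delta\lambda_au_Y\le0.$$
Thus $M$ is a supermartingale, and $M_0\le(\mu_1/\mu_2)^d$.

Because $\Delta=\mu_1-\mu_2$,
$$\Big(1-\frac{\Delta u}{\mu_1}\Big)\Big(1+\frac{\Delta u}{\mu_2}\Big)=1+\frac{\Delta^2u(1-u)}{\mu_1\mu_2}.$$
Suppose $Y\ge Kx$. Extending the first product in $M$ to all $j\ge x$ can only decrease it. Pairing the factors, and using $1+v\le e^v$ for those missing from the second product, we obtain
$$M\ \ge\ \prod_{j\ge x}\Big(1+\frac{\Delta^2u_j(1-u_j)}{\mu_1\mu_2}\Big)\cdot\exp\Big(-\frac{\Delta}{\mu_2}\sum_{j\ge Kx}u_j\Big).\tag{6}$$

By the growth assumption, there is $A\ge1$, depending only on $F$, such that
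$$A^{-1}(x/j)^\alpha\le u_j\le A(x/j)^\alpha\qquad\text{for all integers }j\ge x\ge1.$$
Fix an integer $k$ with $Ak^{-\alpha}\le1/2$. Every factor of the product in (6) is at least one. Each of the $x$ factors with $kx\le j<(k+1)x$ is at least
$$e^{2c}:=1+\frac{\Delta^2}{2A(k+1)^\alpha\mu_1\mu_2}.$$
Next, $\sum_{j\ge Kx}u_j\le Ax\sum_{i\ge K}i^{-\alpha}$. Since $\alpha>1$, we can fix $K$, independently of $x$, so that the exponential in (6) is at least $e^{-cx}$.

Therefore $Y\ge Kx$ implies $M\ge e^{cx}$. By Fact 1, arm $a$ earns $Kx$ further rewards with probability at most $(\mu_1/\mu_2)^de^{-cx}$. If no arm $a>1$ does so, then $W\le x+(m-1)Kx\le mKx$ forever. A union bound finishes the proof. ∎

## B Proof of Lemma 2

**The paid phases.** Among the first $\tau$ rounds, let $\ell_1$ be the expected number of catch-up rounds and $\ell_0$ the expected number of other rounds. Each of the latter either belongs to exploration or follows a wrong selection. The target is pulled with conditional probability at least $p$, so (E1) and (E3) give
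$$p\ell_0\le H+O(1)\le h\ln T+O(1).$$

The last catch-up round starts with $S_1\le W$, so arm 1 earns at most $W(\tau)+1$ in all these catch-up rounds together. In each of them, $S_1$ increases with probability at least $p\mu_1$, and $W$ with probability at most $(1-p)\mu_2$. In any other round, $W$ increases with probability at most $\mu_2$. Taking expectations,
$$p\mu_1\ell_1\le1+\mu_2\ell_0+(1-p)\mu_2\ell_1.$$
Equivalently, $\delta(\ell_0+\ell_1)\le1+(\mu_1+\mu_2)\,p\ell_0$. Hence
$$\mathbb E\tau=\ell_0+\ell_1\le\kappa h\ln T+O(1).$$
This proves (a) without the restart rule.

By (2), it remains to bound $\mathbb EW(T)$ and the cost of the restart. Wrong selections contribute $O(1)$ to both, by (E1). If $\tau=T$, then $W(T)\le\tau$ and nothing more is paid. So we condition on a history up to $\tau<T$ with $\hat a=1$, and put $x=S_1(\tau)$. By dominance and (E2),
$$W(\tau)\le x,\qquad q\ln T\le x\le\tau.$$

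**Without the restart rule.** By Lemma 1, the conditional expectation of $W(T)$ is at most $mK\tau+CT^{1-cq}$. Averaging over histories proves (b).

**With the restart rule.** Take $T$ large enough that $q\ln T>mK$, so that $x^2>mKx$. Let $\mathcal B$ be the event that $W$ exceeds $mKx$. No restart can occur before this happens, so Lemma 1 gives $\mathbb P(\mathcal B)\le Ce^{-cx}$. Together with (E1), this bounds the probability of a restart. If there is no restart, then $W(T)\le x^2$.

Now condition further on the history up to a restart. Let $\ell$ be the expected length of the second exploitation phase, and let $y\ge x^2$ be the value of $W$ at its end. Arm 1 earns at most $y$ during this phase, so
$$p\mu_1\ell\le\mathbb Ey\le x^2+(1-p)\mu_2\ell.$$
Thus $\ell\le x^2/\delta$ and $\mathbb Ey=O(x^2)$. The phase ends either at time $T$ or with $S_1\ge y=W$. Applying Lemma 1 with $y$ in the second case, the conditional expectation of $W(T)$ is at most
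$$mK\,\mathbb Ey+CTe^{-cx^2}=O(x^2),$$
where we used $x\ge q\ln T$.

Given only the history up to $\tau$, the expected extra payment is therefore $O(x^2e^{-cx})$, and the expectation of $W(T)$ is at most $mKx+O(x^2e^{-cx})$. Since $x^2e^{-cx}$ is bounded and $x\le\tau$, averaging proves (a) and (c). ∎

## C Proof of Theorem 3

We verify the hypotheses of Lemma 2 with $h=q\sum_{a>1}1/\mu_a$. Condition (E2) holds by definition of the policy.

**(E3).** Exploration targets arm 1 only when its total reward is least, and such a round is a catch-up round. It targets $a>1$ only while $S_a<n$. The pulls of $a$ in those rounds yield at most $\lceil n\rceil$ rewards, so their expected number is at most $\lceil n\rceil/\mu_a$.

**(E1).** Put $\nu=(\mu_1+\mu_2)/2$ and $N=\lfloor n/\nu\rfloor$. A wrong selection requires one of the following at the end of exploration.

- $\hat\mu_1\le\nu$. Then $T_1\ge n/\nu\ge N$.
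- $\hat\mu_a\ge\nu$ for some $a>1$. Then either $T_a\ge N$, or the first $N$ entries of arm $a$ contain at least $n$ ones, in which case $\bar X_{a,N}\ge\nu$.

In every case $Z_{\Delta/2}\ge N$. By (5), this has probability
$$O(e^{-N\Delta^2/2})=O\big(T^{-q\Delta^2/(\mu_1+\mu_2)}\big)=O(1/T).\qquad∎$$

## D Proof of Theorem 4

We verify the hypotheses of Lemma 2 with $q=1/2$ and $h=\beta(\Delta^{-2}+\sum_{a>1}\Delta_a^{-2})$.

**(E1).** Let $\nu=(\mu_1+\mu_2)/2$. If arm $a$ causes the removal of arm 1, then $\hat\mu_1+r_1\le\nu$ or $\hat\mu_a-r_a\ge\nu$. So, at some sample size $k$, some sample mean deviates by at least $\sqrt{\ln T/(2k)}+\Delta/2$. By Fact 2, arm 1 is ever removed with probability at most
$$\frac{2m}{T}\sum_{k\ge1}e^{-k\Delta^2/2}=O(1/T).$$

**(E2).** The last removal is caused by $\hat a$, so at that time $\hat\mu_{\hat a}\ge r_{\hat a}>0$. Hence
$$S_{\hat a}^2\ge\tfrac12T_{\hat a}\ln T\ge\tfrac12S_{\hat a}\ln T,$$
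which gives $S_{\hat a}\ge(\ln T)/2$.

**(E3).** The event that arm 1 is removed contributes $O(1)$ to $H$, so assume that it does not occur. Put
$$\varepsilon=\frac\Delta2\big(1-\sqrt{2/\beta}\big),\qquad k_a=\frac{\beta\ln T}{\Delta_a^2}+Z_\varepsilon\quad(a>1).$$
If arms $1$ and $a$ both have more than $k_a$ pulls, then
$$\hat\mu_1-\hat\mu_a\ge\Delta_a-2\varepsilon\ge\Delta_a\sqrt{2/\beta}\ge r_1+r_a,$$
so $a$ cannot remain in $U$.

The target is always a least-pulled surviving arm. Therefore exploration targets $a>1$ only while $T_a\le k_a$, and it targets arm 1 only while $T_1\le\max_{a>1}k_a=k_2$. The target is thus pulled in at most $m+k_2+\sum_{a>1}k_a$ exploration rounds. By (5), $H\le h\ln T+O(1)$. ∎
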